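# Computing $(s,S)$ hiring policies to any precision in polynomial time under binomial turnover

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the finite-horizon workforce planning problem with fixed recruitment costs and nonstationary binomial turnover, for which Chen, Rossi, Martin-Barragan and Tarim (2026) proved that an $(s,S)$ policy is optimal. The available methods for computing this policy are pseudo-polynomial or heuristic. We give a deterministic algorithm that returns an $(s,S)$ policy whose expected cost is within $2^{-b}$ of the optimum, in time polynomial in $b$, the number of periods and the binary length of the data. After a small random perturbation of each period's unit hiring cost, the policy returned is exactly optimal for the perturbed instance with high probability. The key property is that binomial turnover keeps the cost-to-go smooth away from a few critical headcounts. The $2^{-b}$ guarantee extends, with band policies in place of $(s,S)$ policies, to a model with layoffs, time-varying fixed costs and a headcount ceiling given in binary. In contrast, if turnover probabilities are subject to common two-point shocks, an $(s,S)$ policy remains optimal, but finding a policy within one cost unit of the optimum is #P-hard.

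## 1 Introduction

An organisation can use a hiring rule only once its parameters are known. Chen et al. (2026) showed that, when recruitment carries a fixed cost and employees resign independently, two numbers per period suffice: a threshold $s_t$ and a target $S_t$. Finding these numbers is another matter. Dynamic programming visits every headcount, so its running time is exponential in the number of digits of the staffing requirements. Chen et al. propose a mixed-integer heuristic, which performs well on their test bed but has no worst-case guarantee.

Inventory theory suggests that some such compromise is needed. Optimal inventory control with discrete demand is #P-hard (Halman et al., 2009), and the approximation schemes known for it take time polynomial in $1/\varepsilon$ to reach accuracy $\varepsilon$. Binomial turnover appears to add to the difficulty, because the transition law depends on the decision and its support is exponentially large.

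We ask whether the workforce problem inherits this hardness. We find that it can be solved in time polynomial in $\log(1/\varepsilon)$ and in the logarithm of the workforce size. The reason is that each period creates only two kinks in the cost-to-go, one at the staffing requirement and one at the hiring threshold. Independent resignations move and blur these kinks without multiplying them. A two-point shock, by contrast, can double their number in every period.

Our contributions are the following.

- We identify a regularity property that binomial turnover preserves. It implies that the cost-to-go is within $2^{-b}$ of a piecewise polynomial of polynomial size (Theorem 2).
- We compute an $(s,S)$ policy within $2^{-b}$ of the optimum in time polynomial in $b$, the horizon and the binary length of the data (Theorem 3). For randomly perturbed unit hiring costs, the policy is exactly optimal with high probability (Corollary 1).
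- We allow layoffs and arbitrary time-varying fixed costs, under a headcount ceiling. With $k$ periods left, an optimal rule has $O(k)$ bands whatever the workforce size, and the $2^{-b}$ guarantee still holds (Theorem 4).
- We show that common shocks to turnover make additive error one #P-hard to achieve, although they preserve $(s,S)$ optimality (Theorem 5).

Section 2 discusses earlier work and Section 3 states the model. Section 4 establishes the regularity of the cost-to-go, and Section 5 presents the algorithm. Section 6 treats layoffs and common shocks, and Section 7 concludes.

## 2 Literature Review

Four lines of research bear on our results.

*Computation of $(s,S)$ policies.* Scarf (1960) introduced $K$-convexity, and Chen et al. (2026) proved that it survives binomial turnover. For nonstationary inventory problems, the usual alternatives to pseudo-polynomial dynamic programming are heuristics, such as those of Bollapragada and Morton (1999) and Xiang et al. (2018). The heuristic of Chen et al. belongs to this family. We know of no earlier polynomial-time guarantee for their model.

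*Approximation schemes.* Halman et al. (2009) complement their hardness result with a fully polynomial-time approximation scheme for convex costs. Later schemes cover nonlinear ordering costs (Halman et al., 2012), monotone or convex dynamic programs (Halman et al., 2014), and implicitly given distributions (Halman, 2020). These schemes assume exogenous randomness and are polynomial in $1/\varepsilon$. Our model is more specific, and our dependence on $\varepsilon$ is exponentially better. Our hardness proof adapts the idea of Halman et al. (2009) of encoding subset sums in two-point random variables.

*High-precision approximation.* Our tools come largely from numerical analysis. Meshes graded towards singular points give exponential convergence (Gui & Babuška, 1986), and Glau et al. (2019) use polynomial interpolation within dynamic programming. Kawamura et al. (2015) show that quantitative smoothness makes maximisation and integration tractable. Ehlich and Zeller (1964) bound a polynomial by its values on a grid, and Bringmann et al. (2014) sample large binomial variables efficiently. What we add is a smoothness bound that survives repeated optimisation and turnover, uniformly in the turnover probabilities, together with the location of the singular points.

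*Two-sided adjustment.* With fixed costs in both directions, optimal policies can be more complicated than a pair of $(s,S)$ rules (Neave, 1970; Ye & Duenyas, 2007). We bound their complexity using the variation-diminishing property of the binomial kernel (Karlin, 1968). Porteus (1971) used related properties of Pólya densities to treat concave ordering costs.

## 3 Problem setting

We write $\Delta F(x)=F(x+1)-F(x)$ and use $\|\cdot\|$ for the maximum norm. Intervals consist of integers unless stated otherwise. All data are rational, encoded in binary and listed period by period. In particular, the input length is at least the number of periods.

### 3.1 Problem description

An organisation starts with $x_0$ employees and plans for $T$ periods. In period $t$ it raises its headcount from $x$ to $y\ge x$ at cost $\delta_t(y-x)$, where
$$\delta_t(0)=0,\qquad \delta_t(z)=K+c_tz\quad(z>0).$$
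Each employee then leaves independently with probability $p_t$ and stays with probability $q_t=1-p_t$. If $x'$ employees remain, the organisation pays
$$\ell_t(x')=hx'+\pi(W_t-x')^+,$$
where $W_t\in\mathbb N$ is the staffing requirement. All costs are nonnegative, and we assume $c_t+hq_t>0$. We call this the *basic model*. It is the model of Chen et al., except that the unit hiring cost may vary with $t$.

### 3.2 Stochastic dynamic programming modelling

Let $P_qF(y)=\mathbb E[F(X)]$ with $X\sim\mathrm{Binomial}(y,q)$.

**Bellman's equation.** With $C_{T+1}=0$,
$$J_t^*=P_{q_t}(\ell_t+C_{t+1}),\qquad C_t(x)=\min_{y\ge x}\{\delta_t(y-x)+J_t^*(y)\}.$$
Put $G_t(y)=c_ty+J_t^*(y)$.

**Theorem 1** (Chen et al., 2026, Theorem 1 and Lemma 3). *Let $S_t$ be the least minimiser of $G_t$, and let $s_t$ be the least $x$ with $G_t(x)\le G_t(S_t)+K$. Then $G_t$ is decreasing on $\{0,\dots,s_t-1\}$, and*
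$$C_t(x)+c_tx=\begin{cases}G_t(S_t)+K,&x<s_t,\\ G_t(x),&x\ge s_t.\end{cases}$$

Their proof is written for constant $c$. It applies unchanged here, since linear terms do not affect $K$-convexity.

**States.** We have $G_t(y)\ge(c_t+hq_t)y$ and $G_t(0)\le\pi\sum_uW_u$. Hence $S_t\le\pi\sum_uW_u/(c_t+hq_t)$. Let $N\ge2$ be the least integer exceeding these bounds and $x_0$. The optimal policy never leaves $\mathcal X=\{0,\dots,N-1\}$, so we work on this set.

Let $n=\lceil\log_2N\rceil$. Let $M\ge1$ be an integer bounding the total cost of any path in $\mathcal X$, obtained by adding crude bounds for the individual periods. Both $N$ and $M$ have polynomial binary length.

**Band policies.** A *band policy* divides $\mathcal X$, in each period, into intervals called bands. Each band carries one instruction: either stay, or move to a fixed level of $\mathcal X$ outside the band. Let $\mu_t(x)$ be the resulting level, and let $B_t$ be the set of left endpoints of the bands. An $(s,S)$ policy has $B_t=\{0,s_t\}$.

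The costs of a band policy satisfy $V_{T+1}=0$ and
$$J_t=P_{q_t}(\ell_t+V_{t+1}),\qquad V_t(x)=\delta_t(\mu_t(x)-x)+J_t(\mu_t(x)).\tag{1}$$
The functions $J_t$, $V_t$ and $\ell_t+V_{t+1}$ take values in $[0,M]$. Note that $J_t$ depends only on the rules used after period $t$.

## 4 Mathematical properties

We first show that binomial turnover preserves a bound on high-order differences. We then deduce a short description of the cost-to-go of any band policy, optimal or not.

### 4.1 Regularity under binomial turnover

We begin with three standard facts.

**Lemma 1.** *Let $X\sim\mathrm{Binomial}(y,q)$ have variance $\sigma^2$ and probability mass function $\beta$ on $\mathbb Z$. Let $d\ge1$.*

*(a) $\Delta^dP_qF(y)=q^d\,\mathbb E[\Delta^dF(X)]$.*

*(b) If $\sigma>0$, then $|\Delta^d\beta(k)|\le(\sqrt d/\sigma)^d$ for all $k$.*

*(c) For $r>0$, we have $\mathbb P(|X-qy|\ge r)\le2\exp(-\min\{r^2/(4\sigma^2),\,3r/4\})$.*

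*Proof.* An additional employee stays with probability $q$, so $\Delta P_qF=qP_q\Delta F$. Iterating gives (a). This is the decomposition that Chen et al. use for $d\le2$.

For (b), $\Delta^d\beta(k)$ is the average of $(1-q+qz)^yz^{-k}(z^{-1}-1)^d$ over the unit circle. With $u=|z-1|$ we have $|1-q+qz|^2=1-q(1-q)u^2$. The integrand therefore has modulus at most
$$u^de^{-\sigma^2u^2/2}\le\big(d/(e\sigma^2)\big)^{d/2}.$$

Part (c) follows from Bernstein's bound $2\exp(-r^2/(2\sigma^2+2r/3))$. ∎

Fix an integer $d\ge2$. For a finite set $\Sigma\subset\mathbb R$ containing $0$, let $\rho_\Sigma(x)$ be the distance from $x$ to $\Sigma$.

**Definition 1.** Let $\Lambda\ge2d$. A function $F:\mathcal X\to[0,M]$ is *$(\Sigma,\Lambda)$-regular* if
$$\rho_\Sigma(x)^d\,|\Delta^dF(x)|\le NM\Lambda^d\qquad\text{whenever }x,\ x+d\in\mathcal X.$$

The next lemma is the central step. Turnover rescales $\Sigma$ without enlarging it, and $\Lambda$ grows by an additive amount that does not depend on $q$.

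**Lemma 2.** *Let $\lambda=3d(n+2)$ and $0<q\le1$. If $F$ is $(\Sigma,\Lambda)$-regular, then $P_qF$ is $(\Sigma/q,\ \Lambda+\lambda+1)$-regular.*

*Proof.* Fix $y$ with $y,\ y+d\in\mathcal X$, and use the notation of Lemma 1. Put $\Lambda'=\Lambda+\lambda$ and $\rho=\rho_\Sigma(qy)=q\,\rho_{\Sigma/q}(y)$. Since $0\in\Sigma$, we have $\rho\le N$. By Lemma 1(a), it suffices to prove
$$\rho^d\,\big|\mathbb E[\Delta^dF(X)]\big|\le NM(\Lambda'+1)^d.\tag{2}$$

**Case 1: $\rho\le\Lambda'/2$.** Here (2) follows from $|\Delta^dF|\le2^dM$.

**Case 2: $0<\rho\le\Lambda'\sigma/\sqrt d$.** Summation by parts gives
$$\mathbb E[\Delta^dF(X)]=(-1)^d\sum_{k=0}^{y+d}F(k)\,\Delta^d\beta(k-d).$$
By Lemma 1(b), this is at most $NM(\sqrt d/\sigma)^d$ in absolute value, which gives (2).

**Case 3: neither of the above.** Put $r=\lambda\rho/\Lambda'$. Then $r>\lambda/2$ and $r>\lambda\sigma/\sqrt d$. Since $\min\{\lambda^2/(4d),\,3\lambda/8\}\ge d(n+2)$, Lemma 1(c) gives
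$$\mathbb P(|X-qy|\ge r)\le2\cdot2^{-d(n+2)}\le(2N)^{-d}.$$
This event contributes at most $N^d\cdot2^dM\cdot(2N)^{-d}=M$ to the left side of (2).

Outside this event, $\rho_\Sigma(X)\ge\rho-r=\rho\Lambda/\Lambda'$. Regularity of $F$ then gives $\rho^d|\Delta^dF(X)|\le NM\Lambda'^d$. The two contributions add up to at most $NM(\Lambda'^d+1)$, which proves (2). ∎

### 4.2 Piecewise polynomial form of the cost-to-go

Define the *critical headcounts* of a band policy by $\Sigma_{T+1}=B_{T+1}=\{0\}$ and
$$\Sigma_t=q_t^{-1}\big(\Sigma_{t+1}\cup B_{t+1}\cup\{W_t\}\big),\tag{3}$$
with $\Sigma_t=\{0\}$ if $q_t=0$. These are the levels from which the expected headcount, without further hiring, lands exactly on a requirement or a later band boundary. For an $(s,S)$ policy, $|\Sigma_t|\le2T$.

**Theorem 2.** *Let $0<\eta\le1$ and $d=\max\{2,\lceil\log_2(NM/\eta)\rceil\}$. For every band policy and every $t$, the set $\mathcal X$ can be divided into $O(|\Sigma_t|\,Tdn^2)$ intervals, called cells, on each of which $J_t$ is within $\eta$ of a polynomial of degree less than $d$. The cells can be computed in time polynomial in $T$, $d$, $n$ and the encoding length of $\Sigma_t$.*

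*Proof.* Let $\Lambda_t=2d+(T+1-t)(\lambda+1)$. We show by backward induction that $J_t$ is $(\Sigma_t,\Lambda_t)$-regular, starting from $J_{T+1}=V_{T+1}=0$.

Put $F=\ell_t+V_{t+1}$ and $\Sigma'=\Sigma_{t+1}\cup B_{t+1}\cup\{W_t\}$. If $\rho_{\Sigma'}(x)\le d$, then $\rho_{\Sigma'}(x)^d|\Delta^dF(x)|\le(2d)^dM$. Otherwise $\{x,\dots,x+d\}$ lies in one band of period $t+1$ and on one side of $W_t$. There $\ell_t$ is affine, and $V_{t+1}$ is either affine or equal to $J_{t+1}$. So $\Delta^dF(x)$ equals $0$ or $\Delta^dJ_{t+1}(x)$.

Since $\rho_{\Sigma'}\le\rho_{\Sigma_{t+1}}$, the function $F$ is $(\Sigma',\Lambda_{t+1})$-regular. Lemma 2 completes the induction step if $q_t>0$. If $q_t=0$, then $J_t$ is constant.

To construct the cells, start from the block $\{0,\dots,2^n-1\}$. Halve a block $I$ whenever $|I|>1$ and some $x\in I$ has $\rho_{\Sigma_t}(x)<2\Lambda_t|I|$. Intersect the final blocks with $\mathcal X$. Each point of $\Sigma_t$ causes at most $4\Lambda_t+2$ blocks of each size to be halved. There are therefore at most $1+n|\Sigma_t|(4\Lambda_t+2)$ cells.

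For any function $F$, Newton's formula reads
$$F(a+j)-\sum_{k<d}\binom jk\Delta^kF(a)=\sum_{i=0}^{j-d}\binom{j-1-i}{d-1}\Delta^dF(a+i).\tag{4}$$
The coefficients on the right sum to $\binom jd\le j^d$. On a cell $I$ with $|I|>1$, regularity gives $|\Delta^dJ_t|\le NM(2|I|)^{-d}$. The remainder in (4) is then at most $NM2^{-d}\le\eta$. On a one-point cell there is nothing to prove. ∎

## 5 A polynomial-time algorithm

The critical headcounts of the optimal policy are unknown, and near-ties may prevent us from locating them. We therefore apply Theorem 2 to the policy under construction, whose later thresholds are known exactly.

### 5.1 Computing with piecewise polynomials

A piecewise polynomial on $\mathcal X$ is stored as a list of intervals and rational coefficients. The following operations on such functions can be done exactly in polynomial time:

- forming sums, products and pointwise minima of two functions;
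- summing over an interval;
- finding the least minimiser on an interval, or the first point at or below a given value;
- forming the running minima $\min_{y\ge x}F(y)$ and $\min_{y\le x}F(y)$.

For summation, expand each piece in the basis $\binom xk$. For the operations involving order, Sturm sequences and bisection locate real roots between consecutive integers (Basu et al., 2006). This divides $\mathcal X$ into polynomially many intervals of constant sign or of monotonicity, on which binary search applies.

We also need to recover a polynomial from inexact values. The error must grow by only a moderate factor, since this step is repeated $T$ times.

**Lemma 3.** *Every interval $I\subseteq\mathcal X$ has an explicit set of at most $4d^2+1$ nodes with the following property. Suppose that $F$ is within $\eta$ of a polynomial of degree less than $d$ on $I$, and that its values at the nodes are given with error at most $\zeta$. Then one can compute in polynomial time a polynomial of degree less than $d$ that is within $5\eta+4\zeta$ of $F$ on $I$.*

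*Proof.* Let $I=\{a,\dots,a+L\}$ and $m=4d^2$. If $L\le m$, take every point of $I$ as a node. Otherwise take the nodes $a+\lfloor iL/m\rfloor$ for $0\le i\le m$. Every real point of $[a,a+L]$ is then within $L/m$ of a node.

For a polynomial $\chi$ of degree less than $d$, Markov's inequality gives $\max|\chi'|\le(2d^2/L)\max|\chi|$ on this real interval. In both cases, therefore, $\max_I|\chi|$ is at most twice the maximum of $|\chi|$ over the nodes.

By linear programming, find the polynomial $\psi$ of degree less than $d$ that minimises the largest deviation from the given values. The polynomial $\phi$ in the hypothesis has deviation at most $\eta+\zeta$, so $\psi$ does too. Hence $|\psi-\phi|\le2(\eta+\zeta)$ at the nodes, and $|\psi-\phi|\le4(\eta+\zeta)$ on $I$. ∎

**Lemma 4.** *Let $F$ be a piecewise polynomial with $\|F\|\le2M$, let $y\in\mathcal X$, and let $q\in[0,1]$ be rational. Then $P_qF(y)$ can be computed within $\eta$ in time polynomial in $n$, $\log(M/\eta)$ and the encoding lengths of $F$ and $q$.*

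Appendix A contains the proof.

### 5.2 Computation of $s$ and $S$

Given a precision $b\in\mathbb N$, put
$$\eta=2^{-b-6T-1},\qquad\varepsilon_t=64^{T+1-t}\eta,\qquad\theta_t=14\,\varepsilon_{t+1},$$
and choose $d$ as in Theorem 2.

**Algorithm 1.** Set $\tilde V_{T+1}=0$. For $t=T,\dots,1$:

1. Compute $\Sigma_t$ by (3) from the rules already chosen, and form the cells of Theorem 2.
2. At every node of every cell, compute a multiple of $\eta$ that is within $\eta$ of $P_{q_t}(\ell_t+\tilde V_{t+1})$, using Lemma 4.
3. Fit a polynomial on each cell by Lemma 3. Call the result $\tilde J_t$.
4. Put $\tilde G_t(y)=c_ty+\tilde J_t(y)$. Let $\hat S_t$ be its least minimiser, and let $\hat s_t$ be the least $x$ with $\tilde G_t(x)\le\tilde G_t(\hat S_t)+K$. Let $\mu_t$ be the $(\hat s_t,\hat S_t)$ rule.
5. Put $\tilde V_t(x)=\delta_t(\mu_t(x)-x)+\tilde J_t(\mu_t(x))$.

**Theorem 3.** *In the basic model, Algorithm 1 returns an $(s,S)$ policy with expected cost at most $C_1(x_0)+2^{-b}$, and a number $\tilde V_1(x_0)$ within $2^{-b}$ of $C_1(x_0)$. It uses a number of bit operations polynomial in $b$ and the input length.*

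*Proof.* Let $J_t$ and $V_t$ be the exact costs (1) of the returned policy. We prove by backward induction that
$$\|\tilde V_t-V_t\|\le\varepsilon_t,\qquad\|V_t-C_t\|\le\varepsilon_t.\tag{5}$$
Both accuracy claims then follow, because $\varepsilon_1=2^{-b-1}$.

The bounds are trivial for $T+1$. Assume them for $t+1$. Then $\|\ell_t+\tilde V_{t+1}\|\le2M$, so Lemma 4 applies. The values computed in Step 2 are within $\varepsilon_{t+1}+\eta\le2\varepsilon_{t+1}$ of $J_t$. Theorem 2 and Lemma 3 give
$$\|\tilde J_t-J_t\|\le5\eta+8\varepsilon_{t+1}\le13\,\varepsilon_{t+1}.$$
This proves the first bound in (5). Since $\|J_t-J_t^*\|\le\varepsilon_{t+1}$, it also gives
$$\|\tilde J_t-J_t^*\|\le\theta_t.\tag{6}$$

We claim that
$$\delta_t(\mu_t(x)-x)+J_t^*(\mu_t(x))\le C_t(x)+4\theta_t\qquad(x\in\mathcal X).\tag{7}$$
Drop the subscript $t$ and let $g=G(S)$. By (6), $|\tilde G(\hat S)-g|\le\theta$ and $G(\hat S)\le g+2\theta$. We add $cx$ to both sides of (7) and apply Theorem 1.

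**Case 1: $x<\hat s$.** Here $G(x)>g+K-2\theta$, so $C(x)+cx\ge g+K-2\theta$. The chosen action has value $K+G(\hat S)\le g+K+2\theta$.

**Case 2: $\hat s\le x<s$.** Since $G$ decreases below $s$,
$$G(x)\le G(\hat s)\le g+K+2\theta=C(x)+cx+2\theta.$$

**Case 3: $x\ge\max\{s,\hat s\}$.** The chosen action is optimal.

This proves (7). Hence $0\le V_t-C_t\le4\theta_t+\varepsilon_{t+1}=57\,\varepsilon_{t+1}$, which completes the induction.

It remains to bound the running time. We have $d=O(b+T+\log(NM))$. Each period has $O(T^2dn^2)$ cells, with $O(d^2)$ nodes per cell. Each critical headcount is a requirement or a threshold divided by a product of at most $T$ input probabilities, so it has polynomial length.

The node values are multiples of $\eta$ of absolute value at most $M+1$. The linear programs in Step 3, and hence the coefficients of $\tilde J_t$, therefore have length bounded by one polynomial for all $t$. Steps 2, 4 and 5 then take polynomial time by Section 5.1. ∎

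An error term cannot be avoided when the cost is written as a fraction in binary. With $T=W_1=1$ and $p_1=1/2$, the cost of not hiring is $hx_0/2+\pi2^{-x_0}$, which has exponentially many digits.

Theorem 3 also gives relative error $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ and the input length, provided that $h,\pi>0$ and $q_tW_t>0$ for some $t$. In that case the optimal cost is at least $\min\{hq_t,\pi\}$.

### 5.3 Exact optimality

Only near-ties can make the output differ from the optimal parameters, and near-ties are rare.

**Corollary 1.** *Take any instance of the basic model and an integer $k\ge1$. Let $m=k+2n+\lceil\log_2T\rceil$ and $\tau=2^{-k-m}$. Increase each $c_t$ by an independent amount, uniform on $\{\tau,2\tau,\dots,2^{-k}\}$. With probability at least $1-2^{-k}$, Algorithm 1 with $b=k+m+2$ returns exactly the optimal parameters $(s_t,S_t)$ of the perturbed instance for all $t$.*

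*Proof.* The bound $N$ remains valid when the $c_t$ increase. For $x<y$ in $\mathcal X$, consider the quantities $G_t(y)-G_t(x)$ and $K+G_t(y)-G_t(x)$. Each equals $c_t(y-x)$ plus a term that does not depend on $c_t$. Given the other unit costs, each lies in $(-\tau/2,\tau/2)$ for at most one of the $2^m$ values of $c_t$.

There are at most $TN^2$ such quantities. With probability at least $1-2^{-k}$, all have absolute value at least $\tau/2$. By (6), $\|\tilde G_t-G_t\|<\tau/4$, so replacing $G_t$ by $\tilde G_t$ changes none of their signs. These signs determine $S_t$ and $s_t$. ∎

## 6 Layoffs and common shocks

Two variants of the model show that tractability comes from the independence of resignations. The $(s,S)$ structure is neither needed for it nor enough to ensure it.

### 6.1 Layoffs and time-varying fixed costs

In the *extended model*, $N$ is part of the input, given in binary. The organisation may move to any level in $\mathcal X$ at cost
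$$\delta_t(z)=\begin{cases}K_t+c_tz,&z>0,\\0,&z=0,\\K_t'+c_t'|z|,&z<0,\end{cases}$$
with arbitrary nonnegative coefficients. The minimum in Bellman's equation now ranges over all of $\mathcal X$. Theorem 1 no longer applies, but Section 4 holds as written. The following bound takes the place of Theorem 1 and is proved in Appendix B.

**Proposition 1.** *The extended model has an optimal band policy with at most $36(T-t+1)$ bands in period $t$.*

**Theorem 4.** *In the extended model, a band policy with at most $36T$ bands per period and expected cost at most $C_1(x_0)+2^{-b}$ can be computed in time polynomial in $b$ and the input length.*

*Proof.* We change only Step 4 of Algorithm 1. Using running minima, compute the piecewise polynomial
$$\tilde C_t(x)=\min_{y\in\mathcal X}\{\delta_t(y-x)+\tilde J_t(y)\}.$$
By (6), $\|\tilde C_t-C_t\|\le\theta_t$.

Call an interval $I$ *acceptable* if a single instruction, costed with $\tilde J_t$, is within $2\theta_t$ of $\tilde C_t$ throughout $I$. Only three instructions need testing: staying, moving to a minimiser of $\tilde J_t(y)+c_ty$ to the right of $I$, and moving to a minimiser of $\tilde J_t(y)-c_t'y$ to its left. Acceptability can therefore be decided in polynomial time.

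Single points are acceptable, and so are subintervals of acceptable intervals. Cover $\mathcal X$ from left to right, each time taking the longest acceptable interval, found by binary search. This greedy partition has the fewest parts among all partitions into acceptable intervals.

By (6), the optimal bands of Proposition 1 are acceptable. The greedy partition thus has at most $36T$ bands, and $|\Sigma_t|=O(T^2)$ throughout. Costed with $J_t^*$, the chosen instruction has value at most $\tilde C_t(x)+3\theta_t\le C_t(x)+4\theta_t$. This is (7), and the rest of the proof of Theorem 3 applies. ∎

### 6.2 Common shocks

The *common-shock model* differs from the basic model in one respect. In each period the turnover probability is one of two given numbers. It is chosen by an independent fair coin after the hiring decision and applies to all employees.

Binomial turnover and averaging both preserve $K$-convexity (Chen et al., 2026, Lemma 3(b) and (c)), so an $(s,S)$ policy remains optimal.

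**Theorem 5.** *In the common-shock model, finding the first decision of a policy with expected cost at most $C_1(x_0)+1$ is #P-hard under polynomial-time Turing reductions. This holds even with $x_0=0$, $h=0$ and a constant unit hiring cost.*

The proof is in Appendix C. It uses exponentially large numbers, so it does not exclude a fully polynomial-time approximation scheme.

## 7 Conclusions

Finite-horizon workforce planning with fixed recruitment costs and binomial turnover can be solved to $b$ binary places in time polynomial in $b$ and the input length. Independent resignations keep the cost-to-go smooth away from a short list of critical headcounts, and this list can be built together with the policy. The argument tolerates layoffs and arbitrary fixed costs. A two-point common shock in each period makes the same task #P-hard.

These are worst-case complexity results. We have not implemented the algorithm or optimised its exponents, and for a few hundred employees ordinary dynamic programming is likely to be faster. Two questions remain open. The first is whether exactly optimal parameters can be found in polynomial time for every instance. The second is whether stationary problems can be solved in time polynomial in $\log T$.

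## Appendix A Proof of Lemma 4

Use the notation of Lemma 1. If $\sigma=0$, then $X$ is constant and we evaluate $F$ once. Assume $\sigma>0$, and let $D\ge2$ be the least integer with $18MN2^{-D}\le\eta$.

**Point values.** For $0\le k\le y$,
$$\ln\beta(k)=\ln y!-\ln k!-\ln(y-k)!+k\ln q+(y-k)\ln(1-q).$$
Logarithms of positive rationals, and exponentials of nonpositive numbers, can be computed with absolute error $2^{-j}$ in time polynomial in $j$ and the length of the argument (Brent & Zimmermann, 2010, Chapter 4).

The same holds for $\ln m!$. If $m\le j$, compute $m!$ directly. Otherwise truncate Stirling's series before its $j$th correction term. The error is at most that term, which has absolute value
$$\frac{|\mathsf B_{2j}|}{2j(2j-1)m^{2j-1}}\le2^{-j},$$
since the Bernoulli numbers satisfy $|\mathsf B_{2j}|\le4(2j)!/6^{2j}$. Hence $\beta(k)$ can be computed within $2^{-D}$ in polynomial time.

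**Approximation of $\beta$.** Let $w=\lceil\sigma\rceil$. If $|k-qy|\ge2Dw$, Lemma 1(c) gives $\beta(k)\le2e^{-3D/2}\le2^{-D}$, and we put $\tilde\beta(k)=0$.

Divide the remaining points of $\{0,\dots,y\}$ into $O(D^2)$ intervals of at most $\lceil w/(4D)\rceil$ points each. If such an interval has more than one point, then $w>4D$. In that case $\sigma\ge w/2$, so the endpoints of the interval differ by at most $\sigma/(2D)$.

By (4) and Lemma 1(b), with $D$ in place of $d$, the function $\beta$ is within $2^{-D}$ of a polynomial of degree less than $D$ on each interval. Lemma 3 then produces a piecewise polynomial $\tilde\beta$ with $|\tilde\beta-\beta|\le9\cdot2^{-D}$.

**Summation.** Compute $\sum_{k=0}^y\tilde\beta(k)F(k)$ exactly. It differs from $P_qF(y)$ by at most $18MN2^{-D}\le\eta$. ∎

## Appendix B Proof of Proposition 1

Write $\nabla^2F(x)=F(x-1)-2F(x)+F(x+1)$ for $0<x<N-1$. Let $\nu(F)$ be the number of positive runs in this sequence after zeros are deleted. Equivalently, $\nu(F)$ is the largest number of positive terms in a subsequence with signs $+,-,+,\dots,-,+$.

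**Step 1: $\nu(F+\ell_t)\le\nu(F)+1$.** Adding $\ell_t$ raises at most one second difference and leaves the others unchanged.

**Step 2: $\nu(P_qF)\le\nu(F)$.** By Lemma 1(a), $\Delta^2P_qF=q^2P_qu$ with $u=\Delta^2F$. The sequence $P_qu$ is obtained from $u$ by updates of the form
$$u(i)\leftarrow(1-q)u(i-1)+qu(i).$$
In round $j=1,2,\dots$, update all entries $i\ge j$ in decreasing order. After that round, each entry $i\ge j$ is the expectation of the original $u$ at $i-j+\mathrm{Binomial}(j,q)$. In particular, entry $j$ has its final value $P_qu(j)$.

A nonzero updated entry shares its sign with $u(i-1)$ or with the old $u(i)$. That entry can replace it in any alternating subsequence. So no update increases the number of positive runs.

**Step 3: $\nu(C_t)\le\nu(J_t^*)$.** Write $C=C_t$ and $J=J_t^*$, and put $A_y(x)=\delta_t(y-x)+J(y)$. Then $C=\min_yA_y\le J$. Each $A_y$ is concave on $\{x\le y\}$ and on $\{x\ge y\}$.

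If $C(x)=A_y(x)$ for some $y\ne x$, then $\nabla^2C(x)\le\nabla^2A_y(x)\le0$. Therefore $\nabla^2C(x)>0$ implies $C(x)=J(x)$, and hence $\nabla^2J(x)\ge\nabla^2C(x)>0$.

Let $x<x'$ be two points at which $\nabla^2C>0$, and suppose that $J$ is convex on $[x,x']$. Take $x<z<x'$ and $y>z$. The function $J-A_y$ is convex on $[x,\min\{y,x'\}]$ and nonpositive at both ends, so $J(z)\le A_y(z)$. The case $y<z$ is symmetric. Thus $C=J$ on $[x,x']$.

Consequently, if $C$ has a negative second difference strictly between $x$ and $x'$, so does $J$. This proves Step 3.

Steps 1–3 give $\nu(J_t^*)\le k$ by backward induction, where $k=T-t+1$.

**Step 4: counting targets.** Suppose that hiring is optimal at $x$ and strictly better than staying. Take as target the largest minimiser $y$ of $\Phi(y)=J(y)+c_ty$ over $y>x$. Then $\Delta\Phi(y-1)\le0$. Unless $y=N-1$, we also have $\Delta\Phi(y)>0$, and so $\nabla^2J(y)>0$.

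For two such targets $y<y'$ we have $\Delta\Phi(y)>0\ge\Delta\Phi(y'-1)$, so $J$ has a negative second difference between them. There are thus at most $k$ hiring targets other than $N-1$. By symmetry, there are at most $k$ layoff targets other than $0$.

**Step 5: counting bands.** Mark the levels $0$ and $N-1$ and all the targets. Mark also the first point of each sign run of $\nabla^2J$ after the first run; there are at most $2k$ of these. At most $4k+2$ points are marked, and we make each a band of its own.

In a gap between consecutive marked points, $J$ is convex or concave. The costs of moving to the various targets on the right are parallel affine functions of $x$, so one of them, $A$, is best throughout the gap. Likewise one affine function $A'$ is best among moves to the left. Thus $C=\min\{J,A,A'\}$ on the gap.

The conditions $J\le A$ and $J\le A'$ each change truth value at most twice, and $A\le A'$ at most once. So each gap needs at most six bands. The total is at most $(4k+2)+6(4k+1)\le36k$. ∎

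## Appendix C Proof of Theorem 5

Let $w_1,\dots,w_m$ be positive integers with sum $A$. Counting the subsets whose sum is at most a given bound is #P-hard (see Dyer et al., 1993). By binary search over $j$, this reduces to finding the $j$th largest of the $2^m$ subset sums, counted with multiplicity. Call this number $U_j$.

**The instance.** Put $\tau=2^{-m-3}A^{-2}$ and $W=(2^{m+7}/\tau)^2$. Take
$$T=m+2,\quad x_0=0,\quad h=0,\quad\pi=1,\quad K=W,\quad c=(j-\tfrac12)2^{-m-2}<\tfrac14.$$

| Period | Turnover probability | Requirement |
|---|---|---|
| $1$ | $0$ | $4W$ |
| $i+1$, for $1\le i\le m$ | $0$ or $w_i\tau$ | $0$ |
| $m+2$ | $3/4$ | $W$ |

All these numbers have polynomial length.

After period 1, the remaining penalty is at most $W=K$, so further hiring never helps. Let $\xi_i\in\{0,1\}$ indicate the shock in period $i+1$. Put $U=\sum_iw_i\xi_i$ and $R=\prod_i(1-w_i\tau\xi_i)$. Then
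$$G_1(y)=cy+(4W-y)^++\mathbb E[(W-X)^+],\qquad X\mid R\sim\mathrm{Binomial}(y,R/4).$$
Let $\bar G$ be the same expression with $yR/4$ in place of $X$, defined for real $y\ge0$. Jensen's inequality and the bound $\operatorname{Var}(X\mid R)\le y/4$ give
$$0\le G_1(y)-\bar G(y)\le\sqrt y/2.\tag{8}$$

**The minimiser of $\bar G$.** We have $1-\tau U\le R\le1/(1+\tau U)$ and $2\tau A^2\le1/8$. It follows that
$$R\ge1-2^{-m-3},\qquad U\le(1/R-1)/\tau\le U+\tfrac18.$$
Let $u^*\in[1,2]$ be the $j$th largest value of $1/R$, and put $y^*=4Wu^*$. Since order statistics are monotone,
$$U_j\le(u^*-1)/\tau\le U_j+\tfrac18.\tag{9}$$

Away from its breakpoints, $\bar G$ has slope
$$c-\mathbf 1\{y<4W\}-\tfrac14\,\mathbb E\big[R\,\mathbf 1\{1/R>y/(4W)\}\big].$$
For $y<y^*$, at least $j$ of the $2^m$ outcomes contribute to the expectation, so the slope is at most $-2^{-m-4}$. For $y>y^*$, at most $j-1$ contribute, so the slope is at least $2^{-m-3}$. Hence
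$$\bar G(y)\ge\bar G(y^*)+2^{-m-4}|y-y^*|.\tag{10}$$

**Recovering $U_j$.** Not hiring in period 1 costs at least $4W$. Hiring up to $4W$ and never again costs at most $3W$. A policy within one unit of the optimum therefore hires in period 1, up to some level $y$ with $G_1(y)\le G_1(\lceil y^*\rceil)+1$.

Since $\bar G$ has slope at most $c$, inequality (8) gives
$$\bar G(y)\le\bar G(y^*)+c+\tfrac12\sqrt{8W+1}+1\le\bar G(y^*)+4\sqrt W.$$
By (10), $|y/(4W)-u^*|\le2^{m+4}/\sqrt W=\tau/8$. By (9), $U_j$ is then the integer nearest to $(y/(4W)-1)/\tau$. ∎
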